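# Estimating heterogeneous graphical models for binary data from one unlabeled observation per network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary data, such as roll call votes, in which each observation comes from its own Ising model on $p$ nodes and no category labels are given. We introduce convex measures of heterogeneity, indexed by an order $q$, and an estimator computable in time polynomial in $p^q$ and the sample size. When the heterogeneity is bounded, $O(\log p)$ observations suffice to estimate the individual networks in mean square, outside a set of nodes whose size does not depend on $p$. No incoherence, correlation decay, degree or separation condition is needed. For $K$ unlabeled categories, the networks are recovered at all but $O(qK^{16/q})$ nodes. The loss is therefore an arbitrarily small power of $K$ in polynomial time, even with far more categories than nodes, and it is $O(\log K)$ in quasi-polynomial time. Conversely, every method loses order $\log K$ nodes, and statistical query algorithms of cost $p^{q/2}$ lose order $qK^{1/q}$. When the categories differ at sufficiently many nodes, all their graphs are recovered exactly.

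## 1. Introduction

Roll call records are usually analyzed in one of two ways. Ideal point models give each bill its own parameters and treat the votes as conditionally independent [Clinton, Jackman and Rivers (2004)]. Markov networks describe the dependence between legislators, but use one distribution for all bills [Banerjee, El Ghaoui and d'Aspremont (2008)].

Guo et al. (2015) argued that the network itself changes with the issue. They sorted Senate bills into three categories, by text analysis and by hand, and estimated three Ising models jointly. Their theory gives a consistent local maximizer when the labels are known, an incoherence condition holds, and the sample size in each category exceeds the cube of its number of edges. They also noted that bills need not be independent or identically distributed within a category. Taken to its conclusion, this view gives every bill its own network, observed once. We ask how much of these networks the votes alone reveal.

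A single Ising model with bounded row sums can be learned efficiently at any temperature [see Bresler (2015), Vuffray et al. (2016), Klivans and Meka (2017)]. One observation can suffice if the parameter lies in a *known* small class [Dagan et al. (2021)]. Shah et al. (2022) allow observation-specific main effects from a known class, and Nussbaum and Giesen (2019) allow Gaussian latent variables; both have a common interaction matrix. For unlabeled categories, Anandkumar et al. (2012) assume rank conditions, small separators in the union graph and an isolated variable; see also Sood and Shah (2026) on mixtures of exponential families. Without nondegeneracy assumptions, even the algorithms for mixtures of product distributions take time exponential in $K$ [Feldman, O'Donnell and Servedio (2008), Chen and Moitra (2019)].

Our goal is a method that needs no such assumptions and pays instead with a small set of exceptional nodes. The main result, Theorem 1, estimates the networks of the individual observations. It covers unlabeled categories, bills that combine many issues, ideal points of any dimension, and agendas that react to earlier votes. For $K$ categories, Theorems 2 and 4 identify the cost of missing labels as $qK^{\Theta(1/q)}$ nodes at computational cost $p^{\Theta(q)}$, down to a statistical limit of order $\log K$. The computational lower bound is in the statistical query model. We know of no earlier polynomial-time guarantee for general Ising mixtures in which the loss is an arbitrarily small power of $K$.

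The closest results in spirit concern the means of Gaussian mixtures [Hopkins and Li (2018), Kothari, Steinhardt and Steurer (2018), Diakonikolas, Kane and Stewart (2018)]. From them we take the idea that a certified $q$th moment bound and Hölder's inequality turn a factor $K$ into $K^{1/q}$. Here, however, the unknowns are the graphs, the observations need not concentrate, and there may be far fewer observations than nodes. We handle this with a moment bound for the score that holds at every temperature, a convex class closed under matrix products, and a minimax criterion that controls the fit on all small groups of nodes at once.

Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 applies them to models of voting, and Section 5 concludes. The Appendix contains the proofs.

## 2. Model and estimation algorithm

We first recall how a single network is estimated, and then develop the joint method.

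### 2.1. Problem setup and separate estimation

Let $p\ge2$. A symmetric $p\times p$ matrix $\Theta$ defines the Ising model
$$P_\Theta(x)\propto\exp\Big(\sum_i\theta_{ii}x_i+\sum_{i<j}\theta_{ij}x_ix_j\Big),\qquad x\in\{-1,1\}^p .$$
Its graph joins $i\ne j$ when $\theta_{ij}\neq0$. The *width* $\|B\|_w$ of a matrix is the largest $\ell_1$ norm of a row or column. Throughout, $\lambda\ge1$ is a known bound on the widths of the models. Put
$$\chi_{ii}(x)=x_i,\qquad \chi_{ij}(x)=x_ix_j\quad(j\ne i),\qquad y_i(B,x)=\sum_jB_{ij}\chi_{ij}(x).$$

We observe $x^1,\dots,x^n$, adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{t-1}$, the vector $x^t$ has law $P_{\Theta^t}$, where $\Theta^t$ is unknown and $\mathcal F_{t-1}$-measurable. Independent observations are a special case.

If a set $T$ of observations is known to share one model, its $i$th row can be estimated with the interaction screening loss of Vuffray et al. (2016):
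$$\min\ \frac1{|T|}\sum_{t\in T}e^{-y_i(B,x^t)}\quad\text{subject to}\quad\sum_j|B_{ij}|\le\lambda. \tag{2.1}$$
In our setting no such set is known, and none need exist.

### 2.2. Joint estimation of heterogeneous networks

Fix $q=2^h$ with $h\ge1$, and let $\mathcal E=[p]\times[p]$. Let $\mathcal D_m$ be the set of nonnegative $p\times p$ matrices with width at most $1$ and total sum at most $m$.

**Definition 1.** Let $A=(A^1,\dots,A^n)$ be an array of $p\times p$ matrices and let $s\in[0,1]^n$. We write $(s,A)\in\mathcal C(\gamma,m)$ if there is a *certificate*, consisting of tensors $Y^t_l\in\mathbb R^{\mathcal E^{2^l}}$ $(0\le l\le h)$ and symmetric nonnegative tensors $\mu_r\in\mathbb R^{\mathcal E^r}$ $(0\le r\le q)$, with two properties.

(a) $Y_0^t=A^t$, the tensor $Y_h^t=M$ does not depend on $t$, and
$$\begin{pmatrix}s_t&(Y_l^t)^{\mathsf T}\\ Y_l^t&Y_{l+1}^t\end{pmatrix}\succeq0,\qquad 0\le l<h. \tag{2.2}$$
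Here $Y_l^t$ is read as a vector, and $Y_{l+1}^t$ as a matrix indexed by the two halves of its arguments.

(b) $|M|\le\mu_q$ entrywise, $\mu_0=\gamma^q$, and for $r\geq 1$ and all $e_2,\dots,e_r\in\mathcal E$,
$$\mu_r(\,\cdot\,,e_2,\dots,e_r)\in\mu_{r-1}(e_2,\dots,e_r)\,\mathcal D_m. \tag{2.3}$$

Part (a) says that one tensor dominates the $q$th powers of all the matrices. Part (b) bounds the size of that tensor, by constraints in the style of Sherali and Adams (1990). The set $\mathcal C(\gamma,m)$ is convex and increases with $\gamma$. For $q=2$ it is an analogue of a max-norm ball [Srebro and Shraibman (2005)].

**Proposition 1.**

(i) *If $(s,A)\in\mathcal C(\gamma,m)$ and $(s,A')\in\mathcal C(\gamma',m)$, then $(s,cA+c'A')\in\mathcal C(|c|\gamma+|c'|\gamma',m)$.*

(ii) *If $A^t=\sum_{k=1}^Kc_{tk}B_k$ with $\sum_k|c_{tk}|\le b$ and $\|B_k\|_w\le\lambda$, then $(\mathbf 1,A)\in\mathcal C(b\lambda K^{1/q},p)$.*

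(iii) *If $A^t_{ij}=\phi_{ij}\langle u_t,v_{ij}\rangle$, where $\phi\ge0$, $\|\phi\|_w\le R$, and $u_t,v_{ij}$ lie in the unit ball of a Hilbert space, then $(\mathbf 1,A)\in\mathcal C(R,p)$.*

The parameter space $\mathcal P$ consists of the arrays $B$ of symmetric matrices of width at most $\lambda$ with $(\mathbf 1,B)\in\mathcal C(\gamma,p)$.

Minimizing the total loss over $\mathcal P$ would only control an average over all $p$ nodes. We ask instead that no group of $m$ legislators can substantially improve its fit on any fraction $\pi$ of the bills. To make this requirement convex, put $\nu=\lceil\pi n\rceil$ and call $(s,W,N)$ a *challenge* if $W^t=\operatorname{diag}(w^t)$ with $w^t\in[0,1]^p$, and
$$(s,W)\in\mathcal C(1,m),\qquad (s,N)\in\mathcal C(\gamma,m),$$
$$\sum_ts_t\le\nu,\qquad\sum_{t,i}w_i^t\le\nu m,\qquad\sum_j|N^t_{ij}|\le\lambda w_i^t .$$
The weights $w^t_i$ select bills and legislators, and $N^t_{ij}/w_i^t$ is the competing parameter. The estimator $\widehat\Theta$ solves
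$$\min_{B\in\mathcal P}\ \max_{(s,W,N)}G(B;W,N), \tag{2.4}$$
where
$$G(B;W,N)=\frac1{\nu m}\sum_{t,i}w_i^t\Big[e^{-y_i(B^t,x^t)}-e^{-y_i(N^t,x^t)/w_i^t}\Big]$$
and terms with $w_i^t=0$ are zero.

### 2.3. Algorithm and model selection

The function $G$ is convex in $B$. It is concave in $(W,N)$, because $we^{-y/w}$ is the perspective of a convex function, and it is Lipschitz on the feasible sets.

Together with their certificates, both feasible sets are bounded and are described by $(np^q)^{O(1)}$ linear and semidefinite constraints. They have explicit interior points. With $c=\pi(4p)^{-2q}$, take $B=N=0$, take $s_t=\pi/2$ and $w^t_i=c$ in the challenge, and for $l,r\ge1$ take $Y_l^t=c\,\mathrm{Id}$ and $\mu_r\equiv(2p^2)^{-r}$. The ellipsoid method [Grötschel, Lovász and Schrijver (1988)], applied to the inner and then the outer problem, therefore solves (2.4) in time $(np^q)^{O(1)}$ for the tuning values and accuracy of Theorem 1.

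When the observations fall into $K$ categories, we also want one network per category. Let $d_i(U,U')=\max_{j\ne i}|U_{ij}-U'_{ij}|$. Two matrices are *$(\varepsilon,m)$-close* if $d_i>\varepsilon$ for fewer than $m$ nodes $i$. Given an accuracy $\varepsilon$, a misclassification rate $\beta$ and a failure probability $\delta$, put
$$\pi=\beta/(2K^2),\qquad\varepsilon_1=\varepsilon/45,\qquad\varepsilon_0=\varepsilon_1\pi^{1/(2q)}/2 .$$

Write $U\sim_cU'$ if $U$ and $U'$ are $(c\varepsilon_1,cm)$-close, with $m$ as in Step 1 below. Then $U\sim_cU'\sim_{c'}U''$ implies $U\sim_{c+c'}U''$. If $U\not\sim_cU'$, we say that $t$ *supports $U$ against $U'$ at level $c$* when $d_i(\widehat\Theta^t,U)\le c\varepsilon_1/2$ for more than half of the nodes with $d_i(U,U')>c\varepsilon_1$. By the triangle inequality, no observation supports both matrices against each other.

*Step 1.* Solve (2.4) with the tuning values of Theorem 1 for accuracy $\varepsilon_0$.

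*Step 2.* Let $L$ be the least odd positive integer with $\pi^L\le(2p)^{-2q}$. Form a candidate by drawing $L$ indices $t$ independently and uniformly, and taking the entrywise median of the matrices $\widehat\Theta^t$. Repeat this $\lceil2\pi^{-L}\log(2K/\delta)\rceil$ times.

*Step 3.* Call a candidate $U$ *viable* if there are weights $\omega_t\in[0,1]$, of total at least $2K\pi n$, with the following property. For each candidate $U'\not\sim_4U$, the observations that do not support $U$ against $U'$ at level $4$ have weight at most $\pi n$. This is a linear program. Return a maximal family of viable candidates, no two of which are related by $\sim_8$.

*Step 4.* Assign $t$ to a returned matrix $U$ that it supports at level $36$ against every returned $U'\not\sim_{36}U$. If there is none, assign $t$ arbitrarily.

Step 3 follows the list reduction used in list-decodable estimation [Diakonikolas, Kane and Stewart (2018)].

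## 3. Theoretical properties

The results rely on two regularity conditions, which are assumed to hold almost surely.

(A) *Bounded width:* $\|\Theta^t\|_w\le\lambda$ for all $t$.

(B) *Bounded heterogeneity:* there is an array $\overline\Theta\in\mathcal P$ with $\|\Theta^t-\overline\Theta^t\|_w\le\eta$ for all $t$.

Condition (A) is the usual assumption for learning a single model, and it permits long-range correlations. The array in (B) and its certificate are unknown and may be random.

**Theorem 1 (Parameter estimation).** *There is a constant $C$, depending only on $\lambda$, such that the following holds. Let $\gamma\ge1$ and $\varepsilon,\pi,\delta\in(0,1)$, and set*
$$H=C\gamma^4\pi^{-2/q}\varepsilon^{-8},\qquad m=\lceil qH\rceil,\qquad\eta=\varepsilon^4/C .$$
*Suppose that (A) and (B) hold and that $n\ge H^q\log(p/\delta)$. With probability at least $1-\delta$, every $\widehat\Theta\in\mathcal P$ that solves (2.4) to within $\eta$ satisfies*
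$$\frac1{|T||V|}\sum_{t\in T}\sum_{i\in V}\sum_{j\ne i}\big(\widehat\theta^t_{ij}-\theta^t_{ij}\big)^2\le\varepsilon^2 \tag{3.1}$$
*simultaneously for all $T\subseteq[n]$ and $V\subseteq[p]$ with $|T|\ge\pi n$ and $|V|\ge m$.*

Thus, on any set of at least $\pi n$ bills, even one chosen after seeing the data, fewer than $m$ legislators have mean squared error above $\varepsilon^2$. The number $m$ does not depend on $p$.

Next consider $K$ unlabeled categories, combined with ideal points of any dimension:
$$\Theta^t=\Theta^{(z_t)}+\operatorname{diag}\big(\langle u_t,v_1\rangle,\dots,\langle u_t,v_p\rangle\big),\qquad\|u_t\|\le1,\quad\|v_i\|\le R. \tag{3.2}$$
Here $\Theta^{(1)},\dots,\Theta^{(K)}$ are fixed symmetric matrices of width at most $\lambda$, and the label $z_t$ is $\mathcal F_{t-1}$-measurable. Only $K$, $R$ and $\lambda$ are known. By Proposition 1, condition (A) implies (B) with $\overline\Theta=\Theta$ and $\gamma=\lambda K^{1/q}+R$.

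**Theorem 2 (Recovery of categories).** *There is a constant $C_*$, depending only on $\lambda$, such that the following holds. Assume (A) and (3.2), let $\varepsilon,\beta,\delta\in(0,1)$, and suppose that*
$$n\ge H_*^q\log(2p/\delta),\qquad\text{where }H_*=C_*(1+R)^4\varepsilon^{-8}(K/\beta)^{16/q}.$$
*Steps 1–4 run in time $(np^q)^{O(1)}$. With probability at least $1-\delta$ they return at most $K$ matrices, each $(\varepsilon,qH_*)$-close to some $\Theta^{(k)}$, and all but $\beta n$ observations $t$ are assigned a matrix that is $(\varepsilon,qH_*)$-close to $\Theta^{(z_t)}$.*

In particular, every category with more than $\beta n$ observations is represented in the output.

**Theorem 3 (Structure selection).** *In Theorem 2, let $R=0$, and let all nonzero interactions have magnitude at least $\alpha\in(0,1]$. Take $\beta=c_*\pi_*\alpha^2$, where $\pi_*\in(0,1]$ and $c_*>0$ is a small constant depending only on $\lambda$. Suppose that no two of the $\Theta^{(k)}$ are $(2\varepsilon,2qH_*)$-close. Apply (2.1) to each class of Step 4 and threshold at $\alpha/2$. With probability at least $1-2\delta$, this recovers all $K$ graphs exactly whenever each category has at least $\pi_*n$ observations.*

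For the converse, let $K=2^k$ and $0<\alpha\le\lambda$. A *matching model* has independent uniform labels, no main effects, and $K$ networks with interactions $\pm\alpha$ on one common matching. A procedure *succeeds at level $m$* if it returns at most $K$ matrices, at least one of which is $(\alpha/3,m)$-close to a true one. A statistical query procedure [Kearns (1998)] adaptively chooses $Q$ functions of $x$ with values in $[-1,1]$, and receives their expectations up to adversarial errors of size $\tau$. Its *cost* is $Q/\tau$.

**Theorem 4 (Lower bounds).** *Let $1\le q\le k$ be integers.*

(i) *Let $m=k$ and $p\ge256m^2$. For every sample size and every procedure, there is a matching model on which the procedure succeeds at level $m$ with probability less than $1/6$.*

(ii) *Let $m=\max\{k,\lfloor qK^{1/q}/e\rfloor\}$ and $p\ge256m^2$. The same conclusion holds for every statistical query procedure of cost at most $p^{q/2}$.*

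## 4. Application to models of voting

In this section $\lambda,\varepsilon,\beta,\delta$ and $R$ are fixed, and so is $\pi$ when Theorem 1 is applied directly.

*Example 1: Many issues.* For fixed $q$, Theorem 2 uses $O(K^{16}\log p)$ observations and loses $O(K^{16/q})$ nodes. If $K$ is bounded by any fixed power of $p$, a suitable constant $q$ recovers the networks at all but $O(p^{0.01})$ nodes in polynomial time. If $q$ is the least power of two above $\log_2K$, then $K^{O(1)}\log p$ observations and time $p^{O(\log K)}$ leave $O(\log K)$ exceptional nodes. By Theorem 4(i), this order is optimal.

*Example 2: Omnibus bills.* Suppose that each bill combines up to $b$ of $K$ unknown issue networks, and that the sum has width at most $\lambda$. For fixed $q$, Proposition 1(ii) and Theorem 1 give $m=O(b^4K^{4/q})$. Take $b=p^{0.1}$, $K=p^{10}$ and $q=512$. Then $m=o(\sqrt p)$, with polynomial time and sample size. The number of possible combinations is superpolynomial, so each network may appear only once in the data.

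*Example 3: A latent political space.* Guo et al. (2015) write each interaction as a common factor $\phi_{ij}$ times a category-specific factor. Proposition 1(iii) replaces the second factor by $\langle u_t,v_{ij}\rangle$, where $u_t$ is the unobserved position of the bill. With $q=2$, Theorem 1 gives $m=O(1)$ from $O(\log p)$ bills, whatever the dimension of the space.

Nonlinear dependence is also covered. Suppose that $\Theta^t=F(u_t)$ for an unknown $O(1)$-Lipschitz map from the unit ball of $\mathbb R^r$ to matrices of width at most $\lambda$, with distances measured by $\|\cdot\|_w$. A net of size $e^{O(r)}$ verifies (B), and $q$ of order $r$ gives $m=O(r)$.

## 5. Concluding remarks

Heterogeneous Markov networks can be estimated without labels and without repeated observations of any network. For $K$ categories, the labels matter for the networks only at order $\log K$ nodes, and the order $q$ trades computation against the distance from this limit.

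The constants grow exponentially in $\lambda$ and the exponents have not been optimized, so the bounds are not numerically informative for a chamber of 100 members. Theorem 4(ii) restricts statistical query procedures, and is not an unconditional lower bound on running time. The best constant in the exponent of $K^{\Theta(1/q)}$ and the optimal sample size remain open.

## Appendix: Proofs

Part I states the main propositions and derives the theorems from them. Part II proves the propositions. We assume $m\le p$, since otherwise Theorems 1 and 2 are vacuous. The *score* of a model is the matrix
$$Z_{ij}(\Theta,x)=\chi_{ij}(x)e^{-y_i(\Theta,x)} .$$
It has mean zero under $P_\Theta$, as one sees by summing over $x_i$, and its entries are bounded by $e^\lambda$. We write $Z^t=Z(\Theta^t,x^t)$.

### Part I: Propositions and proofs of Theorems 1–4

Proposition 2 shows that certificates are preserved by products. Proposition 3 shows that no certified array correlates with the scores. Proposition 4 justifies the comparisons in Steps 3 and 4.

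**Proposition 2.** *Let $\Phi$ be a multilinear map with nonnegative coefficients that sends $\mathcal D_{m_1}\times\dots\times\mathcal D_{m_d}$ into $\mathcal D_m$. Suppose that $(s_c,A_c)\in\mathcal C(\gamma_c,m_c)$ for $c=1,\dots,d$. Then the weights $\prod_cs_{c,t}$ and the matrices $\Phi(A_1^t,\dots,A_d^t)$ form an element of $\mathcal C(\prod_c\gamma_c,m)$.*

**Proposition 3.** *Assume (A), $H\ge1$, $m\ge qH$ and $n\ge H^q\log(p/\delta)$. There is a constant $C_1=C_1(\lambda)$ such that, with probability at least $1-\delta$,*
$$\frac1{\nu m}\sum_t|\langle A^t,Z^t\rangle|\le\gamma'\rho,\qquad\rho=C_1\pi^{-1/q}H^{-1/2},$$
*for all $\gamma'$ and all $(s,A)\in\mathcal C(\gamma',m)$ with $\sum_ts_t\le\nu$.*

**Proposition 4.** *Assume (3.2), and suppose that (3.1) holds with $\varepsilon_0$ in place of $\varepsilon$. Let $T_k=\{t:z_t=k\}$ and $c\ge4$. If $U\sim_{c/4}\Theta^{(k)}$ and $U\not\sim_cU'$, then fewer than $\pi n$ members of $T_k$ fail to support $U$ against $U'$ at level $c$.*

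**Proof of Theorem 1.** Work on the event of Proposition 3, and let $\overline Z^t=Z(\overline\Theta^t,x^t)$. The entries of $\overline Z^t-Z^t$ are at most $e^\lambda\eta$ in magnitude. Hence
$$\frac1{\nu m}\sum_t|\langle A^t,\overline Z^t\rangle|\le\zeta:=8\gamma^2\rho+4\lambda^2e^\lambda\eta \tag{A.1}$$
whenever $(s,A)\in\mathcal C(8\gamma^2,m)$, $\sum_ts_t\le\nu$ and $\sum_{t,i,j}|A^t_{ij}|\le4\lambda^2\nu m$. We apply (A.1) three times. Each time the last condition follows from the width bounds and $\sum_{t,i}w_i^t\le\nu m$. Note that $\eta\le\zeta\le C_2\varepsilon^4/\sqrt C$ with $C_2=C_2(\lambda)$.

First, we bound the value of (2.4). For any challenge, the inequality $e^{-y}-e^{-y'}\le e^{-y}(y'-y)$ gives
$$G(\overline\Theta;W,N)\le\frac1{\nu m}\sum_t\langle N^t-W^t\overline\Theta^t,\overline Z^t\rangle .$$
The map $(W,B)\mapsto(W_{ii}B_{ij})_{ij}$ sends $\mathcal D_m\times\mathcal D_p$ into $\mathcal D_m$. By Propositions 1 and 2, $(s,N-W\overline\Theta)\in\mathcal C(2\gamma,m)$, so the right side is at most $\zeta$. Therefore $G(\widehat\Theta;W,N)\le2\zeta$ for every challenge.

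Second, we bound the prediction error. By averaging over subsets, it suffices to prove (3.1) for $|T|=\nu$ and $|V|=m$. Let $I_V$ be the diagonal indicator matrix of $V$, and take
$$s_t=1\{t\in T\},\qquad W^t=s_tI_V,\qquad N^t=W^t\overline\Theta^t .$$
This is a challenge. A certificate for $W$ is $Y_l^t=s_tI_V^{\otimes2^l}$ for $l<h$, $M=I_V^{\otimes q}$ and $\mu_r=I_V^{\otimes r}$. Proposition 2 gives one for $N$.

Put $\Delta=\widehat\Theta-\overline\Theta$, so that $(\mathbf 1,\Delta)\in\mathcal C(2\gamma,p)$, and write $\operatorname{av}$ for the average over $(t,i)\in T\times V$. The second derivative of $e^{-y}$ is at least $e^{-\lambda}$ on $[-\lambda,\lambda]$, so
$$2\zeta\ge G(\widehat\Theta;W,N)\ge-\frac1{\nu m}\sum_t\langle W^t\Delta^t,\overline Z^t\rangle+\frac{e^{-\lambda}}2\operatorname{av}y_i(\Delta^t,x^t)^2 .$$
Applying (A.1) to $W\Delta$ yields
$$\operatorname{av}y_i(\Delta^t,x^t)^2\le6e^\lambda\zeta. \tag{A.2}$$

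Third, we pass from predictions to parameters. Drop the index $t$. We have $x_iy_i(\Delta,x)=\Delta_{ii}+\sum_{l\ne i}\Delta_{il}x_l$. Also $x_j\overline Z_{jj}=e^{-y_j(\overline\Theta,x)}$, and $x_l\overline Z_{jj}=\overline Z_{jl}$ for $l\ne j$. Expanding the product gives
$$\sum_iw_i\,x_iy_i(\Delta,x)\sum_{j\ne i}\Delta_{ij}\overline Z_{jj}=\sum_iw_i\sum_{j\ne i}\Delta_{ij}^2e^{-y_j(\overline\Theta,x)}+\langle\Psi(W,\Delta,\Delta),\overline Z\rangle, \tag{A.3}$$
where
$$\Psi(W,B,B')_{jl}=\sum_{i\ne j,l}W_{ii}B_{ij}B'_{il}\quad(j\ne l),\qquad\Psi(W,B,B')_{jj}=\sum_{i\ne j}W_{ii}B_{ij}B'_{ii}.$$
On $\mathcal D_m\times\mathcal D_p\times\mathcal D_p$, the matrix $\Psi$ has row sums at most $1$, column sums at most $2$ and total at most $m$. Proposition 2, applied to $\Psi/2$, gives $(s,\Psi(W,\Delta,\Delta))\in\mathcal C(8\gamma^2,m)$.

The inner sum on the left of (A.3) is at most $2\lambda e^\lambda$ in magnitude. Summing (A.3) over $t$ and using (A.1), (A.2) and the Cauchy–Schwarz inequality, we obtain
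$$e^{-\lambda}\operatorname{av}\sum_{j\ne i}(\Delta^t_{ij})^2\le2\lambda e^\lambda(6e^\lambda\zeta)^{1/2}+\zeta .$$
The left side of (3.1) is at most $2\operatorname{av}\sum_{j\neq i}(\Delta_{ij}^t)^2+2\eta^2$. This is at most $\varepsilon^2$ when $C$ is large enough. ∎

**Proof of Theorem 2.** In Step 1,
$$H=C\gamma^4\pi^{-6/q}(90/\varepsilon)^8,\qquad\gamma\le\lambda(1+R)K^{1/q}.$$
For large $C_*$ we therefore have $H\le H_*$ and $45m\le qH_*$. By Theorem 1, inequality (3.1) holds with accuracy $\varepsilon_0$ with probability at least $1-\delta/2$. Fix such data. Since $\pi^{-L}\le\pi^{-2}(2p)^{2q}$, the running time is as stated.

Suppose that $|T_k|\ge\pi n$. By (3.1), the mean of $d_i(\widehat\Theta^t,\Theta^{(k)})^2$ over $T_k$ exceeds $\varepsilon_0^2$ at fewer than $m$ nodes. At any other node, at most a fraction $\pi^{1/q}/4$ of $T_k$ has $d_i>\varepsilon_1$. Given that all $L$ draws fall in $T_k$, the median therefore errs by more than $\varepsilon_1$ at this node with probability at most
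$$2^L(\pi^{1/q}/4)^{L/2}=\pi^{L/(2q)}\le1/(2p).$$
So each trial produces a candidate $U_k\sim_1\Theta^{(k)}$ with probability at least $\pi^L/2$. With probability at least $1-\delta/2$, Step 2 finds such a $U_k$ for every $k$ with $|T_k|\ge\pi n$.

Let $U$ be viable, with weights $\omega$. Some $T_k$ has weight at least $2\pi n$, so $U_k$ exists. Suppose that $U\not\sim_4U_k$. Every member of $T_k$ fails to support at least one of the two. Proposition 4 and viability then make the weight of $T_k$ less than $2\pi n$, a contradiction. Thus $U\sim_4U_k$, and $U\sim_5\Theta^{(k)}$. Two viable candidates with the same $k$ are related by $\sim_8$, so at most $K$ matrices are returned.

Now let $|T_k|\ge2K\pi n$. By Proposition 4, $U_k$ is viable with $\omega=1_{T_k}$. By maximality, some returned $U_k^*$ satisfies $U_k^*\sim_8U_k$, and so $U_k^*\sim_9\Theta^{(k)}$. Apply Proposition 4 with $c=36$. It shows that $U_k^*$ qualifies in Step 4 for all but $K\pi n$ members of $T_k$. For these members, any qualifying $U$ has $U\sim_{36}U_k^*$, and hence $U\sim_{45}\Theta^{(k)}$.

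Every category, large or small, thus contributes at most $2K\pi n$ exceptions. Their total is at most $2K^2\pi n=\beta n$. ∎

**Proof of Theorem 3.** Work on the event of Theorem 2. Each category has a returned matrix close to it, and by separation no matrix is close to two categories. The returned matrices therefore correspond bijectively to the categories. The classes $\widehat T_k$ satisfy $|\widehat T_k\triangle T_k|\le\beta n$ and $|\widehat T_k|\ge\pi_*n/2$.

Let $E_k$ denote expectation under $P_{\Theta^{(k)}}$, and let $f$ be any of the functions $Z_{ij}(\Theta^{(k)},\cdot)$ or $\chi_{ij}\chi_{il}$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, all such $f$ and $k$ satisfy
$$\Big|\sum_{t\in T_k}\big(f(x^t)-E_kf\big)\Big|\le e^\lambda\sqrt{2n\log(4Kp^3/\delta)}\le e^\lambda\beta n .$$
So the mean of $f$ over $\widehat T_k$ is within $\xi=6e^\lambda\beta/\pi_*$ of $E_kf$.

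Let $\Delta$ be the error of the estimator (2.1), computed to within $\xi$. Its $i$th row has $\ell_1$ norm at most $2\lambda$. The convexity bound used for (A.2) gives
$$E_k\,y_i(\Delta,x)^2\le\{2e^\lambda(2\lambda+1)+4\lambda^2\}\xi .$$
For $j\ne i$, conditioning on all coordinates except $x_j$ shows that the left side is at least $\Delta_{ij}^2/\cosh^2\lambda$. Hence $|\Delta_{ij}|<\alpha/2$ when $c_*$ is small enough. ∎

**Proof of Theorem 4.** Choose $g_1,\dots,g_m\in\mathbb F_2^k$, beginning with a basis, so that any $q$ of them are linearly independent. If $m>k$, the greedy Gilbert–Varshamov construction does this, because the number of vectors excluded at any step is at most
$$\sum_{r<q}\binom{m-1}{r}<(em/q)^q\le K .$$
Choose distinct nodes $a_1,b_1,\dots,a_m,b_m$ uniformly at random, and let $V$ be their set. Give category $z\in\mathbb F_2^k$ the interaction $\alpha(-1)^{\langle z,g_l\rangle}$ on $\{a_l,b_l\}$. Relative to the uniform law, one observation then has density
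$$\frac1K\sum_z\prod_l\big(1+(-1)^{\langle z,g_l\rangle}x_{a_l}x_{b_l}\tanh\alpha\big)=\sum_{F:\,\sum_{l\in F}g_l=0}(\tanh\alpha)^{|F|}\prod_{l\in F}x_{a_l}x_{b_l}. \tag{A.4}$$

Consider an output that is independent of the matching. For a returned $U$, let $J$ be the set of rows with an off-diagonal entry of magnitude above $\alpha/2$. If $U$ is $(\alpha/3,m)$-close to a true matrix, then $|J\triangle V|<m$. Hence $|J|<3m$ and $|J\cap V|>m$, which has probability at most $2^{3m}(2m/p)^m$. Since $K\le2^m$, the output succeeds with probability at most $(32m/p)^m\le1/8$.

For $m=k$, the density (A.4) equals $1$, so the data are independent of the matching. Averaging over the matching proves (i).

For (ii) we use the Fourier argument of Blum et al. (1994). Every nonempty $F$ in (A.4) has size $r>q$, and its nodes form a uniformly random set of size $2r$. By Parseval's identity and the Cauchy–Schwarz inequality, the expectation of a fixed query differs from its value under the uniform law, in mean absolute value over the matching, by at most
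$$\sum_{r=q+1}^m\binom mr\binom p{2r}^{-1/2}\le\sum_{r>q}\Big(\frac{2em}p\Big)^r\le\frac{p^{-q/2}}{32}.$$
Run the procedure with every query answered by its value under the uniform law. Its queries and output are then independent of the matching. By Markov's inequality, all these answers are admissible except with probability $Qp^{-q/2}/(32\tau)\le1/32$. Against an oracle that gives these answers whenever they are admissible, the average success probability is at most $1/8+1/32<1/6$. ∎

### Part II: Proofs of propositions

We begin with the moment bound for the score. Second moment bounds of this kind go back to Chatterjee (2007). We need sub-Gaussian growth in $q$, in a form that uses only the linear constraints (2.3).

**Lemma 1.** *Let $\|\Theta\|_w\le\lambda$, $x\sim P_\Theta$ and $Z=Z(\Theta,x)$. Let $m\ge q$, and let the symmetric nonnegative tensors $\mu_r$ satisfy (2.3). Then*
$$\sum_{e\in\mathcal E^q}\mu_q(e)\,\Big|E\prod_{a=1}^qZ_{e_a}\Big|\le\mu_0\big\{2(2+\lambda)e^{3\lambda}\sqrt{qm}\big\}^q .$$

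**Proof.** For a node $i$ and $e'=(i',j')$, put
$$\kappa(i,e')=1\{i=i'\}+1\{i=j'\}+|\theta_{ii'}|,$$
so that $\sum_i\kappa(i,e')\le2+\lambda$. Let $\mathfrak F$ be the set of maps $f:D_f\to[q]$, with $D_f\subseteq[q]$ and $|D_f|\ge q/2$, that have no cycles or fixed points. Write $e_a=(i_a,j_a)$. We claim that
$$\Big|E\prod_aZ_{e_a}\Big|\le e^{3\lambda q}\sum_{f\in\mathfrak F}\prod_{a\in D_f}\kappa(i_a,e_{f(a)}). \tag{A.5}$$

Let $S$ be the set of $a$ such that $i_a\notin\{i_b,j_b\}$ for all $b\ne a$. The nodes $i_a$, $a\in S$, are distinct; call their set $I$. Condition on the coordinates outside $I$. Then $\prod_a\chi_{e_a}$ is a fixed sign times $\prod_{i\in I}x_i$. The conditional density of $x_I$, relative to the uniform law, is proportional to
$$\exp\Big(\sum_{i\in I}h_ix_i+\sum_{i<i'\in I}\theta_{ii'}x_ix_{i'}\Big),\qquad h_i=\theta_{ii}+\sum_{l\notin I}\theta_{il}x_l .$$
Its normalizing constant is at least $1$, by Jensen's inequality.

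Multiply this density by $\prod_ae^{-y_{i_a}(\Theta,x)}$. The factors with $a\in S$ cancel the terms $h_ix_i$ and reverse the sign of the interactions inside $I$. A factor with $b\notin S$ equals $\exp(-\sum_{a\in S}\theta_{i_ai_b}x_{i_a}x_{i_b})$ times a constant that is at most $e^\lambda$. The conditional expectation of $\prod_aZ_{e_a}$ is therefore bounded in magnitude by
$$e^{\lambda q}\,\Big|E_{\mathrm{unif}}\Big[\prod_{a\in S}x_{i_a}\prod_{\{a,b\}\in\Pi}e^{-\theta_{i_ai_b}x_{i_a}x_{i_b}}\Big]\Big|, \tag{A.6}$$
where $\Pi$ is the set of two-element subsets of $[q]$ that meet $S$, and the expectation is over uniform $x_I$.

Put $\vartheta_{ab}=|\theta_{i_ai_b}|$. Because the nodes $i_a$, $a\in S$, are distinct, $\sum_\Pi\vartheta_{ab}\le\lambda q$. Expand (A.6) using $e^{-\theta\sigma}=\cosh\theta\,(1-\sigma\tanh\theta)$ for $\sigma=\pm1$. The term indexed by $F\subseteq\Pi$ vanishes unless every $a\in S$ belongs to a pair in $F$. Hence (A.6) is at most
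$$e^{2\lambda q}\sum_{F\text{ covering }S}\ \prod_{\{a,b\}\in F}\vartheta_{ab}.$$

For each such $F$, choose a map $g:[q]\to[q]$ without fixed points, such that $\{a,g(a)\}\in F$ for $a\in S$ and $i_a\in\{i_{g(a)},j_{g(a)}\}$ for $a\notin S$. Its cycles are disjoint and have length at least two. Removing one point of each cycle from the domain gives a map $f\in\mathfrak F$.

The pairs $\{a,f(a)\}$ with $a\in S\cap D_f$ are distinct members of $F$. So the sets $F$ that lead to a given $f$ contribute at most
$$\prod_{a\in S\cap D_f}\vartheta_{af(a)}\prod_\Pi(1+\vartheta_{ab})\le e^{\lambda q}\prod_{a\in D_f}\kappa(i_a,e_{f(a)}).$$
Here we used $\kappa(i_a,e_{f(a)})\ge1$ for $a\in D_f\setminus S$. This proves (A.5).

Now multiply the term of $f$ by $\mu_q(e)$ and sum over $e$. The map $f$ defines a forest with $r=q-|D_f|\le q/2$ roots. Sum out the indices $e_a$, $a\in D_f$, taking leaves first. By the row constraints in (2.3), each such sum lowers the order of $\mu$ by one and costs a factor at most $2+\lambda$. Each root then costs a factor at most $m$. The result is at most $\mu_0(2+\lambda)^qm^r$.

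There are at most $\binom qrq^{q-r}$ maps with $r$ roots. Since $m\ge q$ and $r\le q/2$, we have $q^{q-r}m^r\le(qm)^{q/2}$. Summing over $r$ completes the proof. ∎

**Proof of Proposition 1.** (i) Multiplying $Y_l^t$ by $c^{2^l}$ and each $\mu_r$ by $|c|^q$ gives a certificate for $cA$. The claim follows from this scaling and the convexity of $\mathcal C(1,m)$.

(ii) By scaling, take $b=1$. Put
$$M=\sum_kB_k^{\otimes q},\qquad\mu_r=\lambda^{q-r}\sum_k|B_k|^{\otimes r}.$$
Since $|B_k|/\lambda\in\mathcal D_p$, property (b) holds with $\mu_0=K\lambda^q$. If $A^t=\pm B_k$, then $Y_l^t=(A^t)^{\otimes2^l}$ for $l<h$ satisfies (2.2). A general $A^t$ is a convex combination of these cases, and they share the same $M$.

(iii) Take $Y_1^t(e,e')=\phi_e\phi_{e'}\langle v_e,v_{e'}\rangle$, then $Y^t_{l+1}=Y^t_l\otimes Y^t_l$ for $l\ge1$, and $\mu_r=R^{q-r}\phi^{\otimes r}$. For $l=0$, condition (2.2) says that $\langle u_t,v\rangle^2\le\|v\|^2$ for all $v=\sum_ez_e\phi_ev_e$, which holds. For $l\ge1$ the matrix in (2.2) is an outer product. Property (b) follows from $|M|\le\phi^{\otimes q}$ and $\phi\in R\mathcal D_p$. ∎

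**Proof of Proposition 2.** Regard $\Phi$ as a linear map on the $d$-fold tensor product, and define
$$Y_l^t=\Phi^{\otimes2^l}\Big(\bigotimes_cY^t_{c,l}\Big),\qquad\mu_r=\Phi^{\otimes r}\Big(\bigotimes_c\mu_{c,r}\Big).$$
Here the $a$th copy of $\Phi$ acts on the $a$th arguments of the $d$ factors.

The Kronecker product of the $d$ matrices (2.2) is positive semidefinite. It has a principal submatrix with blocks $\prod_cs_{c,t}$, $\bigotimes_cY^t_{c,l}$ and $\bigotimes_cY^t_{c,l+1}$. Congruence by $\operatorname{diag}(1,\Phi^{\otimes2^l})$ gives (2.2) for the new tensors. The top tensor $M$ does not depend on $t$.

The new $\mu_r$ are symmetric and nonnegative, and $\mu_0=\prod_c\gamma_c^q$. Since $\Phi$ has nonnegative coefficients, $|M|\le\mu_q$. Finally, $\mu_r(\cdot,e_2,\dots,e_r)$ is a nonnegative combination, over $f_1,\dots,f_d\in\mathcal E^{r-1}$, of the matrices
$$\Phi\big(\mu_{1,r}(\cdot,f_1),\dots,\mu_{d,r}(\cdot,f_d)\big)\in\Big(\prod_c\mu_{c,r-1}(f_c)\Big)\mathcal D_m .$$
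The same combination of the scalars on the right equals $\mu_{r-1}(e_2,\dots,e_r)$. Convexity of $\mathcal D_m$ gives (2.3). ∎

**Proof of Proposition 3.** The tensor $(Z^t)^{\otimes q}$ has $p^{2q}$ entries, each bounded by $e^{\lambda q}$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, every entry of
$$\frac1n\sum_t\Big\{(Z^t)^{\otimes q}-E\big[(Z^t)^{\otimes q}\mid\mathcal F_{t-1}\big]\Big\}$$
is bounded in magnitude by $e^{\lambda q}\{6q\log(p/\delta)/n\}^{1/2}\le(2e^\lambda H^{-1/2})^q$. This event does not involve any certificate.

On this event, take any certificate for $(s,A)\in\mathcal C(\gamma',m)$. By (2.3), $\sum_e|M(e)|\le(\gamma'm)^q$. Lemma 1 bounds the contribution of each conditional expectation, and $\sqrt{qm}\le mH^{-1/2}$. Therefore
$$\frac1n\sum_t\langle M,(Z^t)^{\otimes q}\rangle\le\big(C_1\gamma'mH^{-1/2}\big)^q,\qquad C_1=2(2+\lambda)e^{3\lambda}+2e^\lambda .$$

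Put $a_l=\langle Y_l^t,(Z^t)^{\otimes2^l}\rangle$. Condition (2.2) gives $a_{l+1}\ge0$ and $a_l^2\le s_ta_{l+1}$. Iterating,
$$|\langle A^t,Z^t\rangle|\le s_t^{1-1/q}\langle M,(Z^t)^{\otimes q}\rangle^{1/q}.$$
By Hölder's inequality, the sum over $t$ is at most $\nu^{1-1/q}n^{1/q}C_1\gamma'mH^{-1/2}$. Since $n/\nu\le1/\pi$, the claim follows. ∎

**Proof of Proposition 4.** Let $V=\{i:d_i(U,U')>c\varepsilon_1\}$, so that $|V|\ge cm$. Suppose that $t\in T_k$ does not support $U$. Then $d_i(\widehat\Theta^t,U)>c\varepsilon_1/2$ on at least half of $V$. On the other hand, $d_i(U,\Theta^{(k)})>c\varepsilon_1/4$ at fewer than $cm/4\le|V|/4$ nodes.

Hence $d_i(\widehat\Theta^t,\Theta^{(k)})>\varepsilon_1$ on more than a quarter of $V$. The mean squared error of $\widehat\Theta^t$ over $V$ therefore exceeds $\varepsilon_1^2/4\ge\varepsilon_0^2$. A set of $\pi n$ or more such observations would contradict (3.1). ∎
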